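\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\Hom{\mathop{\sf Hom}\nolimits}
\def\Ker{\mathop{\sf Ker}\nolimits}
\def\Ext{\mathop{\sf Ext}\nolimits}
\def\Tor{\mathop{\sf Tor}\nolimits}
\def\Supp{\mathop{\sf Supp}\nolimits}
\def\ann{\mathop{\sf ann}\nolimits}
\def\rk{\mathop{\sf rk}\nolimits}
\def\hgt{\mathop{\sf ht}\nolimits}
\def\dep{\mathop{\sf depth}\nolimits}
\def\C{\mathbb{C}}
\def\F{\mathcal{F}}
\def\fa{\mathfrak{a}}
\def\fb{\mathfrak{b}}
\def\fj{\mathfrak{j}}
\def\fm{\mathfrak{m}}
\def\fp{\mathfrak{p}}
\def\fq{\mathfrak{q}}
\newcommand{\del}{\partial}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[The Number of Laws of a Controller]{The Number of Laws of a Controller for Distributed Systems}
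\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The canonical controller of a linear system of partial differential or difference equations with constant coefficients is minimal with respect to inclusion. This paper determines how far it is from having the fewest laws. For a given plant, either it is always within a constant factor of the fewest, or there are subsystems achieved by three laws whose canonical controllers need arbitrarily many. A geometric condition on the plant decides which. When the controller may have internal variables, the least number of laws is determined, up to an additive constant depending on the plant, by the localisations of the subsystem at primes of height at most two. The electro-magnetic fields whose sources are polynomials of degree less than $d$, $d\geqslant 1$, have a canonical controller with $(d+1)(d+2)(d+4)/2$ laws. With internal variables, they are achieved by seven laws, and not by six.
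\end{abstract}

\maketitle

{\tiny Keywords: Achievable behaviours; Canonical controller; Number of generators; Maxwell equations.}

{\tiny Mathematics Subject Classification: 93B25, 93C20, 13D02, 13E15}

\section{introduction}

This paper asks how many laws must be imposed on the control variables of a distributed system in order to achieve a given subsystem. It proves lower bounds that hold for every controller, and constructs controllers that meet them, exactly in several cases and up to a constant of the plant in general.

The achievable subsystems of a plant described by ordinary differential equations were found by Willems and Trentelman \cite{wt}. Van der Schaft \cite{sc} introduced the canonical controller which achieves them. Shankar \cite{sh} extends both results to partial differential and difference equations, and proves that the canonical controller is the minimal one: its laws are consequences of the laws of the plant and of any other controller that performs the same task. However, a few equations can have consequences that take many equations to write down. This does not happen in one independent variable, where the ring of operators is a principal ideal domain, and where the canonical controller therefore also has the fewest laws. The question is how much of this stronger minimality survives in several variables.

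The first result, Theorem 2.1, is a dichotomy for controllers of the kind considered in \cite{sh}. It is governed by the control trajectories that are compatible with the zero trajectory of the variables to be controlled. Suppose that their characteristic variety has a component of dimension at least three, and that this component meets the support of the module of laws that can be imposed in dimension at least two. Then three laws can do the work of a canonical controller with arbitrarily many. For all other plants, the canonical controller is optimal up to a constant factor.

Theorems 3.1 and 3.2 allow the controller to have internal variables. Up to an additive constant depending on the plant, the least number of laws is then the largest number needed to describe the subsystem locally at a prime of height at most two. Singularities of higher codimension, however complicated, cost only a bounded number of laws. The count is exact when the control variables are free, are determined by the variables to be controlled, and are to be restricted to a system whose characteristic variety has codimension at least two.

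The closest work in systems theory concerns regularity, that is, the independence of the laws of the controller from those of the plant. It is shown in \cite{jwbt} that in one variable the canonical controller is maximally irregular, and \cite{ro} studies regular implementation in several variables. The methods used here come instead from commutative algebra. That syzygies have boundedly many generators in dimension two, but not in dimension three, is classical, and is the subject of uniform coherence \cite[Chapter 6]{gl}. Theorem 2.1 is a relative form of this fact, for a module together with a submodule. Gulliksen \cite{gu} showed that every prime is associated to an ideal with three generators, and Bruns \cite{br} that the tail of every finite free resolution is the tail of the resolution of such an ideal. The constructions of Section 3 adapt Bruns' method of reducing rank by general elements (see also \cite{ee}), and Serre's method of extensions \cite{se}. Those theorems on three generators prescribe a prime, or the higher syzygies of a module. A controller must reproduce the module of laws itself, and this leads to an obstruction in codimension two. As a by-product, we describe all the finitely generated modules that embed in the quotient of a polynomial ring by a nonzero ideal with a given number of generators.

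The last section turns to the Maxwell equations, and computes the least number of laws exactly for two families of subsystems of the electro-magnetic field. Throughout, it is only the number of laws that is counted, and no claim is made about their order.

\section{the number of laws of the canonical controller}

We use the notation of \cite{sh}. The ring $A=\C[x_1,\ldots,x_n]$ acts on the signal space $\F$ by differentiation or by shifts, and $\F$ is an injective cogenerator, for instance $\mathcal{D}'(\mathbb{R}^n)$, $\mathcal{C}^\infty(\mathbb{R}^n)$ or $\C^{\mathbb{N}^n}$. All other $A$-modules are finitely generated, and $\mu(E)$ is the least number of generators of $E$.

The plant is $B=\Ker_\F(P)$, where $P\subset A^{k_w+k_c}$. Its trajectories are pairs $(w,c)$, where $c$ is the control variable. The inclusions and projections of the two factors are $\iota_w,\iota_c$ and $\pi_w,\pi_c$. We need the following results from \cite[Propositions 2.2, 2.3 and Theorem 2.1]{sh}. Variables can be eliminated, that is, $\pi_w(\Ker_\F(P))=\Ker_\F(\iota_w^{-1}(P))$ for every $P$. The achievable subsystems are the $B'=\Ker_\F(N)$ with $\iota_w^{-1}(P)\subset N\subset\pi_w(P)$. The maps
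\[
\Phi(N)=\iota_c^{-1}(\iota_w(N)+P),\qquad \Psi(M)=\iota_w^{-1}(\iota_c(M)+P)
\]
are inverse bijections between these $N$ and the submodules $M$ with $\iota_c^{-1}(P)\subset M\subset\pi_c(P)$. The canonical controller of $B'$ is $\Ker_\F(\Phi(N))$.

Write $k=k_c$ and $P_c=\iota_c^{-1}(P)$, and set
\[
X=A^k/P_c,\qquad Y=\pi_c(P)/P_c,\qquad Z=X/Y=A^k/\pi_c(P).
\]
The module $Z$ defines the system $\iota_c^{-1}(B)$ of all $c$ with $(0,c)\in B$, and $\Supp Z\subset\C^n$ is its characteristic variety. The achievable subsystems $B'$ correspond bijectively to the submodules
\[
L=\Phi(N)/P_c\subset Y ,
\]
and we call $L$ the module of $B'$. Sending $q$ to $p$, for $(p,q)\in P$, identifies $Y$ with $\pi_w(P)/\iota_w^{-1}(P)$, and $L$ with $N/\iota_w^{-1}(P)$. The canonical controller needs $\mu(L)$ laws, if we do not count those that the plant already provides.

\medskip
\noindent Definition: A controller with $r$ laws and $m$ internal variables is a system of equations $Gc+Hv=0$, where $G$ and $H$ are $r\times k$ and $r\times m$ matrices over $A$. It achieves the set of all $w$ for which there are $c\in\F^k$ and $v\in\F^m$ that satisfy these equations, with $(w,c)\in B$. Let $\lambda(B')$ be the least number of laws of a controller that achieves $B'$, and let $\nu(B')$ be the least number when $m=0$.
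\medskip

The controllers of \cite{sh} are those with $m=0$. Clearly $\lambda(B')\leqslant\nu(B')\leqslant\mu(L)$. The two problems of this paper are the following.

\medskip
{\em (i) For which plants is $\mu(L)$ bounded in terms of $\nu(B')$?

(ii) What is the value of $\lambda(B')$?}
\medskip

Let $g:A^r\to A^k$ and $h:A^r\to A^m$ be the multiplication of row vectors by $G$ and $H$. Then $g$ induces a map $\bar g:A^r\to X$, and hence a map $A^r\to Z$.

\begin{lemma}
Let $K$ be the kernel of the map $A^r\to Z\oplus A^m$ induced by $(g,h)$. Then the controller achieves the subsystem whose module is $\bar g(K)$.
\end{lemma}
\pf The elimination of $v$ leaves the laws $M=g(\Ker h)$ on $c$, and the elimination of $c$ then leaves the laws $\Psi(M)$ on $w$. Now $\Psi(M)$ consists of the $p$ such that $(p,q)\in P$ for some $q\in M$. It is therefore also equal to $\Psi(M_1)$, where $M_1=(M\cap\pi_c(P))+P_c=g(K)+P_c$. As $P_c\subset M_1\subset\pi_c(P)$, we have $\Phi(\Psi(M))=M_1$. \epf

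If $n=1$, then $\mu(K)\leqslant r$, and so $\lambda(B')=\nu(B')=\mu(L)$. The next example shows what can happen when $n=3$.

\medskip
\noindent Example 2.1: Let $d\geqslant1$. In $T=\C[x,y,z]$, put
\[
a_1=\prod_{i=0}^{d-1}(x-iz),\qquad a_2=\prod_{j=0}^{d-1}(y-jz),\qquad a_3=\prod_{l=d}^{2d-2}(x+y-lz),\qquad I=(a_1,a_2):a_3 .
\]
The complete intersection $(a_1,a_2)$ is unmixed and generically reduced. Hence it is the ideal of the $d^2$ lines spanned by the vectors $(i,j,1)$, $0\leqslant i,j<d$, and $I$ is the homogeneous ideal of those lines with $i+j<d$. A form of degree less than $d$ in $I$ vanishes on $d$ lines of the plane $x=0$, and so is divisible by $x$. The quotient is similarly divisible by $x-z$, and so on, and thus the form is zero. On the other hand, $I$ contains $\prod_{0\leqslant i<e}(x-iz)\prod_{0\leqslant j<d-e}(y-jz)$ for $0\leqslant e\leqslant d$. Therefore
\begin{equation}\label{grid}
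I+(z)=(x,y)^d+(z).
\end{equation}
Now let $A=T$, and consider the plant $w=c_1$, with a second control variable $c_2$ that does not enter the equation. The three laws $a_1c_2=0$, $a_2c_2=0$, $c_1+a_3c_2=0$ achieve $\Ker_\F(I)$. By (\ref{grid}), the canonical controller needs at least $d+1$ laws.
\medskip

We show that whenever the canonical controller is far from optimal, a copy of this example can be placed in the plant. We first record two standard bounds.

\begin{lemma}
(a) Let $\fa$ be an ideal with $\dim A/\fa\leqslant1$. There is a constant $C$ such that $\mu(E')\leqslant C\mu(E)$ for all $A/\fa$-modules $E'\subset E$.

(b) Let $\dim\Supp E\leqslant2$. There is a constant $C$ such that the kernel of any map $A^r\to E$ is generated by at most $Cr$ elements.
\end{lemma}
\pf (a) By Noether normalisation, $A/\fa$ is generated by some $e$ elements as a module over a principal ideal domain. Over this domain $E$, and hence also $E'$, is generated by $e\mu(E)$ elements.

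(b) Assume $r\geqslant1$. The ring $\bar A=A/\ann E$ is generated by some $e$ elements as a module over a polynomial ring $R$ in at most two variables. Fix a presentation $R^a\to R^b\to E\to0$, and lift the composite $R^{er}\to\bar A^r\to E$ to $R^b$. The kernel of $R^{er}\oplus R^a\to R^b$ is projective, as $R$ has global dimension at most two. It is therefore free \cite{ses}, of rank at most $er+a$, and it maps onto the kernel of $\bar A^r\to E$. Thus $C=e+a+\mu(\ann E)$ suffices. \epf

The following theorem answers Problem (i).

\begin{theorem}
Consider the following condition on the plant.

\smallskip
$(*)$ Some irreducible component $V$ of $\Supp Z$ satisfies $\dim V\geqslant3$ and $\dim(V\cap\Supp Y)\geqslant2$.
\smallskip

\noindent If $(*)$ fails, there is a constant $C$, depending only on $P$, such that $\mu(L)\leqslant C\nu(B')$ for every achievable $B'$. If $(*)$ holds, then for every $d$ there is an achievable $B'$ with $\nu(B')\leqslant3$ and $\mu(L)>d$.
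\end{theorem}
\pf Suppose that $(*)$ fails. A primary decomposition of $0$ in $Z$ gives an embedding $Z\subset Z_1\oplus Z_2$, where $Z_1$ and $Z_2$ are quotients of $Z$, $\dim\Supp Z_1\leqslant2$, and every component of $\Supp Z_2$ has dimension at least three. Let $\fa=\ann Z_2$. By the Artin--Rees lemma, some positive power $\fb$ of $\ann Y$ satisfies $\fb X\cap Y=0$. The failure of $(*)$ implies that $\dim A/(\fa+\fb)\leqslant1$.

Let $B'$ be achieved by $r$ laws, with $m=0$. Let $K$ and $K_1$ be the kernels of $A^r\to Z$ and $A^r\to Z_1$, so that $\fa K_1\subset K\subset K_1$. By Lemma 2.2, $\mu(K_1)\leqslant C_1r$, and the image of $K$ in $K_1/(\fa+\fb)K_1$ is generated by at most $C_2C_1r$ elements, where $C_1$ and $C_2$ depend only on $P$. Lift these elements to $K$, and let $K_0\subset K$ be the submodule that they generate together with $\fa K_1$. Then $K=K_0+(K\cap\fb K_1)$. The map $\bar g$ sends the second summand into $Y\cap\fb X=0$. Hence $L=\bar g(K_0)$ by Lemma 2.1, and $\mu(L)\leqslant(C_2+\mu(\fa))C_1r$.

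\smallskip
Now suppose that $(*)$ holds. Let $\fp$ be the prime ideal of $V$, and let $\fq\supset\fp$ be that of an irreducible surface $W\subset V\cap\Supp Y$. Minimal primes of a support are associated primes. Hence there is a $\zeta\in X$ whose image in $Z$ has annihilator $\fp$, and an $\eta\in Y$ whose annihilator is contained in $\fq$.

Choose $x,y\in A$ algebraically independent modulo $\fq$, and choose $z\in\fq\setminus\fp$. Let $\fm$ be the maximal ideal of a general point of $W$. By generic smoothness, $(x,y):W\to\C^2$ is \'etale at this point. By generic freeness \cite[Theorem 14.4]{ei}, $(A/(\fp+(z)))_\fm$ is flat over $\C[x,y]$. After subtracting constants, we may assume that $x,y\in\fm$. They are then a regular system of parameters of $(A/\fq)_\fm$.

These elements define a homomorphism $T\to A$ from the ring of Example 2.1. As $z$ is a nonzero element of the domain $S=(A/\fp)_\fm$, and $S/zS$ is flat over $T/(z)$, the local criterion \cite[Corollary 6.9]{ei} shows that $S$ is flat over $T$. Consequently $(a_1,a_2)S:a_3=IS$. In other words, the ideal
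\[
\fj=(\fp+(a_1,a_2)):a_3
\]
of $A$ satisfies $\fj_\fm=(\fp+IA)_\fm$. By (\ref{grid}), it generates the ideal $(x,y)^d$ of $(A/\fq)_\fm$, which needs $d+1$ generators. Since $\fj\eta$ maps onto $(\fj+\fq)/\fq$, we obtain
\begin{equation}\label{many}
\dim_\C\ \fj\eta/\fm\fj\eta\geqslant d+1 .
\end{equation}

By the Artin--Rees lemma, there is an $e$ with $\fm^eY\cap\fj\eta\subset\fm\fj\eta$. Take three laws in $A^k$ whose images in $X$ are
\[
z^ea_1\zeta,\qquad z^ea_2\zeta,\qquad \eta+z^ea_3\zeta .
\]
As $z\notin\fp$, the module $K$ of Lemma 2.1 consists of the $(b_1,b_2,b_3)$ with $\sum b_ia_i\in\fp$. The third coordinates of its elements form the ideal $\fj$. The image of such an element under $\bar g$ is $b_3\eta+z^e(\sum b_ia_i)\zeta$. Here the second term lies in $\fm^eY$, because $\fp\zeta\subset Y$. Thus $L=\bar g(K)$ and $\fj\eta$ have the same image in $Y/\fm^eY$. By the choice of $e$, this image maps onto $\fj\eta/\fm\fj\eta$, and (\ref{many}) gives $\mu(L)\geqslant d+1$. \epf

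\noindent Example 2.2: Condition $(*)$ fails for every plant when $n\leqslant2$. It fails for the plant $w=\nabla c$ for every $n$, since then $Z=\C$. It holds for $w=\nabla\cdot c$ exactly when $n\geqslant3$, and for $w=\del_1c$ exactly when $n\geqslant4$.

\medskip
\noindent Remark 2.1: The number three in the theorem cannot be lowered. Suppose that $Z$ is torsion free, as it is in Example 2.1. For a controller with two laws, $K$ is either $A^2$ or a reflexive module of rank at most one. It is then free, and $\mu(L)\leqslant2$.

\section{the least number of laws of a controller}

We first study Problem (ii) without a plant. For a submodule $M\subset A^k$, let $\lambda(M)$ be the least $r$ such that $M=g(\Ker h)$ for some $g:A^r\to A^k$ and $h:A^r\to A^m$. This is the least number of laws that define $\Ker_\F(M)$ with the help of internal variables. Clearly $\lambda(M)\leqslant\mu(M)$.

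\medskip
\noindent Definition: For a module $Q$ and a prime $\fp$ with residue field $\C(\fp)$, let $\tau_\fp(Q)$ be the dimension over $\C(\fp)$ of the socle $\Hom_{A_\fp}(\C(\fp),Q_\fp)$. It is nonzero only for the associated primes of $Q$. Let $\tau_i(Q)$ be its maximum over the primes of height $i$ (zero if there are none). Set
\[
\delta(Q)=\begin{cases}\max\{\tau_2(Q),2\}&\text{if $Q$ has an associated prime of height at least 3,}\\ \tau_2(Q)&\text{otherwise.}\end{cases}
\]

From now on $Q=A^k/M$, and we write $\tau_i$ and $\delta$ for its invariants. Thus $\tau_0=k-\rk M$. At a prime of height one, $M_\fp$ is free and $\tau_\fp$ is the number of cyclic torsion summands of $Q_\fp$, so that $\tau_1\leqslant\rk M$. At a prime of height two, $M_\fp$ has a minimal resolution of length at most one. Its number of relations is the dimension of $\Tor_2(Q_\fp,\C(\fp))$, and the Koszul complex identifies this space with the socle of $Q_\fp$. Hence
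\begin{equation}\label{local}
\mu(M_\fp)=\rk M+\tau_\fp(Q)\qquad\text{if }\hgt\fp=2 .
\end{equation}

We use the following standard facts (see \cite[Sections 1.2--1.4]{bh}). A module $K$ is reflexive if and only if $\dep K_\fp\geqslant\min\{2,\hgt\fp\}$ for all $\fp$, and it is then free at the primes of height at most two. The kernel of a map from a reflexive module to a torsion free module is reflexive. As $A$ is factorial, a reflexive module of rank one is free.

\begin{lemma}
The least rank of a reflexive module that maps onto $M$ is $\rk M+\delta$.
\end{lemma}
\pf Let $K\to M$ be onto, with $K$ reflexive. By (\ref{local}), $\rk K\geqslant\rk M+\tau_2$. If $\rk K\leqslant\rk M+1$, then the kernel of the map is reflexive of rank at most one, and so is free. At a prime of height at least three, the depth lemma now gives $\dep M_\fp\geqslant2$, and hence $\dep Q_\fp\geqslant1$. No such prime is then associated to $Q$. Thus $\rk K\geqslant\rk M+\delta$ in all cases.

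\smallskip
For the converse, suppose first that $Q$ has no associated prime of height at least three. Then $\dep M_\fp\geqslant2$ at all primes of such height. The support of $\Ext^1(M,A)$ has codimension at least two, and so contains only finitely many primes of height two. At each of them, this module needs $\tau_\fp\leqslant\delta$ generators. Therefore $\delta$ general $\C$-linear combinations of a set of generators will generate it at all these primes. They define an extension
\[
0\to A^\delta\to K\to M\to0
\]
whose connecting map $A^\delta\to\Ext^1(M,A)$ is onto at every prime of height at most two. At such a prime, $K_\fp$ has projective dimension at most one and $\Ext^1(K,A)_\fp=0$, so it is free. At the other primes its depth is at least two. Hence $K$ is reflexive.

\smallskip
In the remaining case, $\delta\geqslant2$. Let $s=\rk M+\delta$, and present $M$ as the quotient of $A^\ell$, for some $\ell>s$, by the rows of a $b\times\ell$ matrix $R$. For $\xi\in\C^n$, let $\mu_\xi=\ell-\rk R(\xi)$ be the local number of generators of $M$. Consider the closed set of pairs $(\xi,\Theta)$, where $\Theta$ is a complex $(\ell-s)\times b$ matrix, such that the rows of $\Theta R(\xi)$ are dependent. For a fixed $\xi$ with $\mu_\xi\leqslant s$, this is a condition of codimension $s-\mu_\xi+1$ on $\Theta$. There are three kinds of points $\xi$.

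(a) Where $\mu_\xi=\rk M$, the condition has codimension $\delta+1\geqslant3$.

(b) The points with $\rk M<\mu_\xi\leqslant s$ form a set of codimension at least two, and there the condition has codimension at least one.

(c) The points with $\mu_\xi>s$ form a set of codimension at least three, by (\ref{local}).

\noindent Thus the set of pairs has codimension at least three. For a general $\Theta$, the rows of $\Theta R(\xi)$ are therefore independent outside a subset of $\C^n$ of codimension at least three. This gives an exact sequence
\[
0\to A^{\ell-s}\stackrel{\Theta R}{\longrightarrow}A^\ell\to K\to0 .
\]
The module $K$ has rank $s$ and maps onto $M$. It is free at primes of height at most two, and has depth at least $\hgt\fp-1\geqslant2$ at the others. Hence it is reflexive. \epf

\begin{lemma}
Suppose that $u>\rk E$, and that $u\geqslant\mu(E_\fp)$ for all primes of height one. Then some $u$ elements of $E$ generate it at every prime of height at most one.
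\end{lemma}
\pf Take $u$ complex linear combinations of a set of generators of $E$. At a point $\xi$ where $E$ needs $\mu_\xi\leqslant u$ generators, their failure to generate is a condition of codimension at least $u-\mu_\xi+1$ on the coefficients. This is at least two where $\mu_\xi=\rk E$. The points with $\mu_\xi>\rk E$ have codimension at least one, and those with $\mu_\xi>u$ have codimension at least two. As in the preceding proof, a general choice generates $E$ outside a set of codimension at least two. \epf

\begin{theorem}
For every submodule $M\subset A^k$,
\[
\min\{\mu(M),\ \rk M+\delta+1\}\ \leqslant\ \lambda(M)\ \leqslant\ \min\{\mu(M),\ k+\delta+\max\{\tau_1,1\}\} .
\]
Moreover, $\Ker_\F(M)$ can be defined by equations $c=H_1v$, $H_2v=0$, in which $v$ has $\tau_0+\max\{\tau_1,1\}$ components and $H_2$ has $\delta+\max\{\tau_1,1\}$ rows.

In particular, if $\tau_0=0$ and $\tau_1\leqslant1$, as is the case when $\Supp Q$ has codimension at least two, then
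\[
\lambda(M)=\min\{\mu(M),\ k+\delta+1\},
\]
and at most one internal variable is needed.
\end{theorem}
\pf Let $M=g(\Ker h)$, with $r$ laws. If $h=0$, then $r\geqslant\mu(M)$. Otherwise $\Ker h$ is reflexive of rank at most $r-1$, and Lemma 3.1 gives $r\geqslant\rk M+\delta+1$.

For the upper bound, Lemma 3.1 provides a reflexive module $K$ of rank $\rk M+\delta$, and a map $\gamma:K\to A^k$ with image $M$. Let $E$ be the cokernel of the dual map $A^k\to\Hom(K,A)$; it has rank $\delta$. At a prime of height one, the Smith form of $\gamma$ has $\rk M$ nonzero entries, of which $\tau_\fp$ are not units. Hence $\mu(E_\fp)=\delta+\tau_\fp$.

Apply Lemma 3.2 with $u=\delta+\max\{\tau_1,1\}$, and lift the $u$ elements to $\Hom(K,A)$. They form a map $\gamma':K\to A^u$ such that
\[
(\gamma,\gamma'):K\to A^{k+u}
\]
is split injective at all primes of height at most one. This map is injective, as $K$ is torsion free. Its cokernel is free at the primes of height at most one, and has positive depth at the others, since there $\dep K_\fp\geqslant2$. The cokernel is thus torsion free, of rank $m=k+u-\rk K=\tau_0+\max\{\tau_1,1\}$. An embedding of it in $A^m$ gives a map $h:A^{k+u}\to A^m$ with kernel $K$. If $g$ is the projection to the first $k$ coordinates, then $g(\Ker h)=M$. After changing the sign of $v$, the laws have the stated form. \epf

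\begin{corollary}
Let $u\geqslant1$. A nonzero module $Q$ embeds in $A/\fj$, for some nonzero ideal $\fj$ generated by $u$ elements, if and only if $\tau_0(Q)=0$, $\tau_1(Q)\leqslant1$ and $\delta(Q)\leqslant u-1$.
\end{corollary}
\pf The module $A/\fj$ satisfies the three conditions, the last by Lemma 3.1 applied to $A^u\to\fj$, and they pass to submodules. Conversely, write $Q=A^k/M$ and apply the theorem. Then $H_1$ and $H_2$ are columns, and $H_2$ has $\delta+1\leqslant u$ entries. Let $\fj$ be the ideal that they generate. The map $A^k\to A/\fj$ given by $H_1$ has kernel $M$, and $\fj\neq0$ because $Q$ is a nonzero torsion module. \epf

\noindent Remark 3.1: Thus every system whose characteristic variety has codimension at least three derives from a scalar potential subject to three laws. For $Q=A/\fp$, this is Gulliksen's theorem \cite{gu}. For $Q$ of finite length and $n\geqslant4$, it can also be deduced from \cite{br} by local duality.

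\medskip
The gap between the two bounds of Theorem 3.1 cannot be closed in terms of these invariants.

\medskip
\noindent Example 3.1: Prescribe $\tau_0\geqslant0$, $\tau_1\geqslant1$ and $\delta\geqslant0$, and let $n\geqslant\max\{4,\delta+\tau_1+2\}$. Put $Q'=(A/(x_1-1,x_2))^{\oplus\delta}$. The lower bound is attained by $A^{\tau_0}\oplus(A/(x_1))^{\oplus\tau_1}\oplus Q'$ with its obvious presentation, as we see by applying the theorem to $Q'$ alone.

Now let $\fm=(x_1,\ldots,x_n)$, and let
\[
A^k/M=Q=\fm^{\oplus\tau_0}\oplus(\fm/(x_1))^{\oplus\tau_1}\oplus Q' .
\]
This module has the same invariants, and we claim that $\lambda(M)=k+\delta+\tau_1$. Let $M=g(K)$, where $K=\Ker h\subset A^r$, and let $U$ be the cokernel of $g$, localised at $\fm$.

If $U=0$, then $A^r/K\to Q$ is onto at the prime $(x_1)$. There the first module is free, and the second needs $\tau_0+\tau_1$ generators. By Lemma 3.1, $r\geqslant\rk K+\tau_0+\tau_1\geqslant k+\delta+\tau_1$.

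If $U\neq0$, then as a quotient of $Q_\fm$ it is generated by the images of finitely many maps $\phi_j:\fm\to U$. Let $U_j\subset U/\fm U$ be spanned by the first $j$ images, and let $b_j=\dim U_j/U_{j-1}\leqslant n$. For a given $j$, choose a basis $y_1,\ldots,y_n$ of the linear forms such that the class of $\phi_j(y_i)$ is in $U_{j-1}$ for $i>b_j$. The identities $y_l\phi_j(y_i)=y_i\phi_j(y_l)$ show that, inside $\fm U/\fm^2U$, the space $\fm U_j$ is spanned modulo $\fm U_{j-1}$ by the $y_l\phi_j(y_i)$ with $l\leqslant i\leqslant b_j$. A minimal presentation of $U$ has $\sum b_j$ generators, and at least $n\sum b_j-\dim\fm U/\fm^2U$ relations. Hence
\[
r-k\ \geqslant\ \sum_j\Big((n-1)b_j-\frac{b_j(b_j+1)}2\Big)\ \geqslant\ n-2\ \geqslant\ \delta+\tau_1 ,
\]
because for $n\geqslant4$ each term with $1\leqslant b_j\leqslant n$ is at least $n-2$.
\medskip

We return to the plant, and to Problem (ii). Let $\mu_2(L)$ be the maximum of $\mu(L_\fp)$ over the primes of height at most two.

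\begin{theorem}
For every plant, and every achievable subsystem $B'=\Ker_\F(N)$ with module $L$,
\[
\mu_2(L)-\tau_2(Z)\ \leqslant\ \lambda(B')\ \leqslant\ \mu_2(L)+k+\mu(P_c)+3 .
\]
If $Z$ is torsion free, then
\begin{equation}\label{lift}
\lambda(B')=\min\{\lambda(M')\ |\ M'+P_c=\Phi(N)\}.
\end{equation}
If in addition $P_c=0$, then $\lambda(B')=\lambda(\Phi(N))$.
\end{theorem}
\pf Let $B'$ be achieved by $r$ laws, and let $K$ be as in Lemma 2.1. It maps onto $L$, and $A^r/K$ embeds in $Z\oplus A^m$. By (\ref{local}),
\[
\mu_2(L)\leqslant\mu_2(K)=\rk K+\tau_2(A^r/K)\leqslant r+\tau_2(Z).
\]
Next let $M=\Phi(N)$. As $\delta\leqslant\tau_2+2$ and $\tau_1\leqslant\rk M$, Theorem 3.1 gives
\[
\lambda(B')\leqslant\lambda(M)\leqslant k+\tau_2+\rk M+3=k+\mu_2(M)+3 ,
\]
and $\mu_2(M)\leqslant\mu_2(L)+\mu(P_c)$.

If $Z$ is torsion free, then it embeds in a free module, and $K$ is the kernel of a map from $A^r$ to a free module. Hence $M'=g(K)$ satisfies $\lambda(M')\leqslant r$ and $M'+P_c=\Phi(N)$. Conversely, the imposition of any such $M'$ achieves $B'$. \epf

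\noindent Remark 3.2: The canonical controller is interpreted in \cite{sc,sh} as an instance of the Internal Model Principle. Theorem 3.2 measures the size that this model must have. Up to a constant, every controller has as many laws as $B'$ requires in codimension at most two, and some controller has no more.

\medskip
A redundant control variable can take the place of the internal variable.

\begin{corollary}
Suppose that $Z$ is not a torsion module, and that $\tau_0(Y/L)=0$ and $\tau_1(Y/L)\leqslant1$. Then $\nu(B')\leqslant\mu(Y)+\delta(Y/L)+1$.
\end{corollary}
\pf Apply Theorem 3.1 to the inverse image of $L$ under a surjection $A^{\mu(Y)}\to Y$. With $r=\mu(Y)+\delta(Y/L)+1$, this gives maps $g_0:A^r\to Y$ and $h:A^r\to A$ such that $g_0(\Ker h)=L$. Choose $\zeta\in X$ whose image in $Z$ has zero annihilator, and define $r$ laws on $c$ by lifting $\bar g(a)=g_0(a)+h(a)\zeta$ to $A^k$. The kernel of $A^r\to Z$ is $\Ker h$, and Lemma 2.1 applies. \epf

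\noindent Example 3.2: For the plant $w=\nabla\cdot c$, with $n\geqslant2$, we have $P_c=0$ and $Y\simeq A$, and $Z$ is torsion free of rank $n-1$. Let $B'=\Ker_\F(I)$, where $I$ is a nonzero ideal. Then $\Phi(I)\simeq I$, and the torsion submodule of $A^n/\Phi(I)$ is $A/I$. Theorems 3.1 and 3.2, and the above corollary, give
\[
\nu(B')=\lambda(B')=\min\{\mu(I),\ \delta(A/I)+2\}.
\]
For instance, let $B'$ be the polynomials of degree less than $d$, $d\geqslant2$. The canonical controller needs $\binom{d+n-1}{n-1}$ laws. It is optimal when $n=2$, whereas for every $n\geqslant3$ the least number of laws is four.

\section{controllers for the electro-magnetic field}

Let $A=\C[\del_t,\del_x,\del_y,\del_z]$, and let $\F$ be $\mathcal{D}'(\mathbb{R}^4)$ or $\mathcal{C}^\infty(\mathbb{R}^4)$. The plant is now given by the Maxwell equations, with the electric and magnetic fields as $w$, and the sources $(\rho,J_1,J_2,J_3)$ as $c$. By \cite[Section 3]{sh}, $\pi_c(P)=A^4$, and $P_c$ is generated by the continuity equation
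\[
\kappa=\del_te_0+\del_xe_1+\del_ye_2+\del_ze_3 ,
\]
where $e_0,\ldots,e_3$ is the standard basis of $A^4$. Thus $Z=0$ and $Y=X=A^4/A\kappa$. An achievable subsystem consists of all the fields whose sources lie in $\Ker_\F(M)$, for some submodule $M$ containing $\kappa$. By Lemma 2.1, $\nu(B')=\mu(L)$, so that laws can be saved only by means of internal variables.

\begin{theorem}
Let $d\geqslant1$.

(a) If $\dim\Supp(A^4/M)\leqslant1$, then the subsystem is achieved by at most seven laws, with one internal variable.

(b) Let $B'$ consist of the fields whose sources are polynomials in $t,x,y,z$ of degree less than $d$. Then $\mu(L)=\frac12(d+1)(d+2)(d+4)$, and $\lambda(B')=7$.

(c) Let $B'$ consist of the fields whose sources are polynomials in $x,y$ of degree less than $d$, with coefficients depending on $t,z$. Then $\mu(L)=4d+4$, and $\lambda(B')=3d+4$.
\end{theorem}
\pf (a) Apply Theorem 3.1, with $k=4$, $\tau_0=\tau_1=0$ and $\delta\leqslant2$.

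\smallskip
(b) Let $\fm=(\del_t,\del_x,\del_y,\del_z)$. Here $M=\fm^dA^4+A\kappa$ and $L=\fm^dX$. Hence $\mu(L)$ is the dimension of the part of $X$ of degree $d$, namely $4\binom{d+3}3-\binom{d+2}3$. This is the stated number, and it is at least 15. By (a) and (\ref{lift}), it remains to show that $\lambda(M')\geqslant7$ whenever $M'+A\kappa=M$.

The module $M/M'$ is generated by $\kappa$; let $\fa$ be its annihilator. We claim that every prime $\fp$ with $\fa\subset\fp\subset\fm$ has height at least three. Suppose instead that $\dim A/\fp\geqslant2$. There is a map $\psi:M\to A/\fp$ with $\psi(\kappa)=1$. For $f,f'\in\fm^d$, we have $f'\psi(fe_i)=f\psi(f'e_i)$. As $\fm^d\not\subset\fp$, there are elements $b_i$ in the field of fractions of $A/\fp$ such that $\psi(fe_i)=fb_i$ for all $f\in\fm^d$.

Let $S$ be the normalisation of $A/\fp$, which is finite over $A/\fp$. The primes of $S$ that contain $\fm S$ are maximal, and so have height at least two. Since $\fm^db_i\subset S$, each $b_i$ lies in all the localisations of $S$ at primes of height one, and hence in $S$. For $f\in\fm^d\setminus\fp$,
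\[
f=\psi(f\kappa)=f\,(\del_tb_0+\del_xb_1+\del_yb_2+\del_zb_3).
\]
Thus $1\in\fm S$. This contradicts lying over, and proves the claim.

The support of $A^4/M'$ is the union of the origin and the variety of $\fa$. By the claim, $\fa\neq0$, so that $\rk M'=4$. Also by the claim, a minimal prime of this support that is contained in $\fm$ has height at least three, so that $\delta(A^4/M')\geqslant2$. As $\mu(M')\geqslant\mu(L)\geqslant15$, Theorem 3.1 gives $\lambda(M')\geqslant7$.

\smallskip
(c) Let $\fp=(\del_x,\del_y)$. Here $M=\fp^dA^4+A\kappa$ and $L=\fp^dX$. The $4d+4$ generators $\del_x^i\del_y^{d-i}e_j$ of $L$ have the same degree, and no nontrivial $\C$-linear combination of them is a multiple of $\kappa$. Hence $\mu(L)=4d+4$. As $X_\fp$ is free of rank three, $\mu(L_\fp)=3d+3$. If $M'+A\kappa=M$, then $\mu(M')\geqslant4d+4$, and (\ref{local}) gives $\rk M'+\delta(A^4/M')\geqslant\mu(M'_\fp)\geqslant3d+3$. Thus $\lambda(B')\geqslant3d+4$, by Theorem 3.1 and (\ref{lift}).

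For the reverse inequality, subtract $\kappa$ from the two generators $\del_x^de_1$ and $\del_y^de_2$, and leave the others unchanged. The resulting elements generate a submodule $M'$ with $M'+A\kappa=M$. Let $M''\subset M'$ be generated by the $3d+3$ of them with $j\neq0$. It contains
\[
\del_y\kappa=\del_x(\del_x^{d-1}\del_ye_1)-\del_y(\del_x^de_1-\kappa),
\]
and similarly $\del_x\kappa$. It therefore contains $\fp\kappa$, $\fp^{d+1}e_1$, $\fp^{d+1}e_2$ and $\fp^de_3$, and hence also $\del_t\fp^de_0$. So $M'_\fp=M''_\fp$, and $\tau_\fp(A^4/M')\leqslant3d-1$ by (\ref{local}). As $A^4/M'$ is annihilated by $\fp^{d+1}$, it has $\tau_0=\tau_1=0$ and $\delta\leqslant\max\{3d-1,2\}=3d-1$. Theorem 3.1 now gives $\lambda(M')\leqslant3d+4$. \epf

In (b), four of the seven laws express the charge and the current as derivatives of one auxiliary scalar field, and the other three constrain that field. The controls that result are those of the canonical controller, in agreement with the uniqueness proved in \cite{sh}. Part (c) shows that the restriction on the dimension in (a) is needed: once the characteristic variety of the sources may be a surface, no fixed number of laws suffices.

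\end{document}
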